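# Sharp Lower Bounds for Kullback-Leibler Regularized Gaussian Fitting under Small Model Mismatch

Claude

*Autonomous unpublished manuscript*

**Abstract** The FIGARO method of Chouzenoux, Lau, Lefort and Pesquet estimates a nearly Gaussian profile by combining least squares with a Kullback-Leibler (KL) penalty. We determine how far its accuracy can be improved when the true profile lies within KL divergence $\delta$ of a Gaussian. The dimension, the window and the known level of the Gaussian noise are fixed, the number $N$ of voxels grows, and $\delta\to0$ with $\delta\ge N^{-\alpha}$ for some $\alpha<1/2$. The minimax squared error is an explicit constant times $\delta\sqrt{\log(1/\delta)}/\log\log(1/\delta)$. In contrast, on some profiles every critical point of the FIGARO criterion has error at least of order $\delta^{2/3}$, whatever the regularization parameter. With the $\chi^2$ tuning rule, the bound becomes $\delta^{1/2}$. Both bounds are sharp, constants included, among fits that are optimal in the profile variable. Other smooth divergences cannot improve the exponent $2/3$, whereas an $\ell_1$ penalty tuned by the same $\chi^2$ rule attains the minimax constant without knowing $\delta$. The unfavorable profiles contain tall, narrow spots. On uniformly bounded profiles, the KL penalty improves on plain least squares by at most $o(\delta)$.

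**Keywords** Gaussian fitting · Kullback-Leibler divergence · Minimax lower bounds · Discrepancy principle · Soft thresholding · PSF identification

## 1 Introduction

Gaussian shapes are a standard model for the Point Spread Function (PSF) of a microscope [13], and their parameters are commonly estimated by least squares [9]. A real PSF is only approximately Gaussian. For this reason, Chouzenoux, Lau, Lefort and Pesquet [5] consider observations

$$y=\bar y+w,\qquad \bar y=\bar a+\bar b\,\bar p, \tag{1.1}$$

where $\bar a$ is a background, $\bar b$ an amplitude, $w$ a noise term, and $\bar p$ a probability density close to a Gaussian in Kullback-Leibler (KL) divergence. Their algorithm, FIGARO, treats the whole profile as an unknown and penalizes its divergence from a fitted Gaussian. The weight of the penalty is set by the $\chi^2$ rule [8]. The same penalty was later used for calibration with large beads [2]. These works analyze the convergence of the iterates and assess accuracy by experiments. To our knowledge, neither the error of the method nor the smallest possible error in this model has been determined.

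Two lines of statistical work are relevant. The first concerns sparse signals. Donoho, Johnstone, Hoch and Stern [7] analyzed maximum entropy with a flat reference as a coordinatewise shrinkage, and compared it with $\ell_1$ and minimax rules for nearly black objects. Sharp minimax results over $\ell_p$ balls were obtained in [6], and adaptive ones in [1]. We borrow the use of thresholding from these works, and the independent-block prior from [11].

The second line shows that least squares under a convex constraint can be suboptimal [4,12]. The closest result is due to Aolaritei, Jordan, Pathak and Ulichney [3]. Projection onto an $\ell_p$ ball is rate-optimal for $p=1$, but is suboptimal over a wide range of noise levels for fixed $p\in(1,2)$. The reason is that noise forces a large multiplier, which then flattens isolated spikes. The same mechanism operates here. However, a KL ball has nearly linear growth, FIGARO estimates its center from the data, and its weight is a free parameter. Our bounds hold simultaneously for all centers and all weights.

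The aim of this paper is to compute the following worst-case squared errors over a KL ball of radius $\delta\to0$, in the fine-sampling regime of Section 2. Here $\sigma^2$ is the noise variance and $V/\sigma^2$ is the mean square of the underlying Gaussian shape.

| Procedure | Asymptotic worst-case error |
|---|---|
| KL penalty, $\chi^2$ rule | $R_\chi=\bar b\sigma\sqrt{2\delta}$ |
| KL penalty, weight chosen by an oracle | $R_{\rm or}=\big(\tfrac92V\bar b^2\delta^2\big)^{1/3}$ |
| Best possible estimator; $\ell_1$ penalty with the $\chi^2$ rule | $R_*=\bar b\sigma\delta\,\dfrac{\sqrt{8\log(1/\delta)}}{\log\log(1/\delta)}$ |

The first two rows are lower bounds for all critical points of the FIGARO criterion with the corresponding tuning. They are attained by a least-squares fit followed by one KL-regularized update of the profile. The tendency of the $\chi^2$ rule to oversmooth is known for quadratic penalties [10]. The last row shows that it costs nothing, to first order, once the penalty is changed.

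Section 2 states the model and Section 3 defines the procedures. The minimax error is established in Section 4. Section 5 treats FIGARO, other divergences, and bounded profiles. Section 6 concludes.

## 2 Statistical Formulation

Let $\Omega\subset\mathbb R^Q$ be a closed box, rescaled to have unit volume. It is paved by $N$ congruent voxels with centers $x_n$, whose diameter tends to zero as $N\to\infty$. Functions are identified with their samples, and operations on vectors act entrywise. For $S\subset\{1,\dots,N\}$, set

$$\langle u,v\rangle_S=\frac1N\sum_{n\in S}u_nv_n,\qquad \|u\|_S^2=\langle u,u\rangle_S .$$

The subscript is omitted when all voxels are included. The discrete densities form the set $\mathscr P=\{p\ge0:\langle p,1\rangle=1\}$, and $\mathscr{KL}(p\|g)=\langle p,\log(p/g)\rangle$ with $0\log0=0$.

Let $\mathscr Q$ be the space of polynomials of degree at most two on $\mathbb R^Q$, with a fixed norm $|\cdot|$. Fix $\bar q\in\mathscr Q$ with negative definite Hessian, a compact interval $\mathscr A$ containing $\bar a$, and $\sigma>0$. Define

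$$\bar G=\exp\bar q,\qquad \bar b=\langle\bar G,1\rangle,\qquad V=\sigma^2\|\bar G\|^2 .$$

Both $\bar b$ and $V$ have positive limits. In (1.1), the entries of $w$ are independent $\mathcal N(0,\sigma^2)$ variables, and $\bar p$ belongs to

$$\mathscr H_\delta=\{p\in\mathscr P:\ \mathscr{KL}(p\,\|\,\bar G/\bar b)\le\delta\}. \tag{2.1}$$

Throughout the paper, $\delta=\delta_N$ satisfies

$$\delta\to0,\qquad \delta\ge N^{-\alpha}\quad\text{for some fixed }\alpha<1/2. \tag{2.2}$$

A *sequence of profiles* is a deterministic choice of $\bar p\in\mathscr H_\delta$ for each $N$. The error of an estimate $\hat y$ is

$$L=L(\hat y)=\|\hat y-\bar y\|^2 .$$

Up to normalization, this is the square of the PRD criterion used in [5]. In our notation, the $\chi^2$ rule reads $\|y-\hat y\|=\sigma$. Note that $\delta=o(R_*)$, $R_*=o(R_{\rm or})$ and $R_{\rm or}=o(R_\chi)$.

## 3 Fitting Procedures

### 3.1 Entropic Fits

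After division by $N$, the FIGARO criterion [5, Eq. (2.4)] is

$$\tfrac12\|y-a-bp\|^2+\lambda\,\mathscr{KL}(p\|g), \tag{3.1}$$

where $a\in\mathscr A$, $b\ge0$, $p\in\mathscr P$, $\lambda>0$, and $g$ is a sampled Gaussian density. Our lower bounds use only optimality in $p$.

**Definition 1 (Entropic fit)** Let $a\in\mathscr A$, $q\in\mathscr Q$, $G=\exp q$ and $\kappa\in(0,+\infty]$. The associated *entropic fit* is $\hat y=a+f$, where $f$ is the unique positive solution of

$$y-a-f=\kappa\log(f/G). \tag{3.2}$$

For $\kappa=+\infty$, we set $f=G$.

**Proposition 1** *If $b>0$ and $\hat p$ minimizes (3.1) over $\mathscr P$, then $a+b\hat p$ is an entropic fit.*

*Proof* The entropy has slope $-\infty$ at zero, so $\hat p>0$. Hence there is a multiplier $\nu$ such that $b(y-a-b\hat p)=\lambda(\log(\hat p/g)-\nu)$. Take $\kappa=\lambda/b$ and $G=b\exp(\nu)g$. □

This covers all critical points of (3.1) with $b>0$, whatever the initialization, the constraints on $b$ and $g$, or the normalization of $g$. A fit with $b=0$ is constant. Its error stays bounded away from zero, since $\langle|\bar y-\bar a-\bar G|,1\rangle\to0$ by Pinsker's inequality. It therefore satisfies all our lower bounds as well.

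### 3.2 Two Explicit Estimators

Let $K\subset\mathscr Q$ be a known compact set with $\bar q$ in its interior. Let $(\tilde a,\tilde q)$ be a measurable global minimizer of $\|y-a-\exp q\|$ over $\mathscr A\times K$. Write $\tilde G=\exp\tilde q$ and $\hat y^{\rm LS}=\tilde a+\tilde G$.

The first estimator, $\hat y^{\rm KL}_\kappa$, is the entropic fit with parameters $(\tilde a,\tilde q,\kappa)$. The second is

$$\hat y^{\ell_1}_t=\hat y^{\rm LS}+\operatorname{soft}_t(y-\hat y^{\rm LS}),\qquad \operatorname{soft}_t(z)=\operatorname{sign}(z)(|z|-t)_+ . \tag{3.3}$$

It minimizes $u\mapsto\frac12\|y-u\|^2+t\langle|u-\hat y^{\rm LS}|,1\rangle$.

In both families, the absolute residual at each voxel is continuous and nondecreasing in the parameter. The $\chi^2$ rule selects

$$\hat\kappa=\inf\{\kappa>0:\|y-\hat y^{\rm KL}_\kappa\|\ge\sigma\},\qquad 
\hat t=\inf\{t>0:\|y-\hat y^{\ell_1}_t\|\ge\sigma\}.$$

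If the set is empty, the parameter is $+\infty$ and the estimate is $\hat y^{\rm LS}$. Neither rule uses $\delta$, $\bar a$ or $\bar q$.

## 4 Minimax Analysis

### 4.1 Preliminaries

We first control the noise uniformly over finite-dimensional families.

**Lemma 1** *Fix $k$ and a bounded set $\Theta\subset\mathbb R^d$. Let $h_{N,n}(z,v)$ be deterministic measurable functions on $\mathbb R\times\Theta$. Suppose that their absolute values and their Lipschitz constants in $v$ are at most $(\log N+|z|)^k$ for large $N$. Then, almost surely,*

$$\sup_{v\in\Theta}\Big|\frac1N\sum_n\big(h_{N,n}(w_n,v)-\mathsf E\,h_{N,n}(w_n,v)\big)\Big|=o(\delta).$$

*Proof* By the Borel-Cantelli lemma, $\|w\|_\infty\le\log N$ eventually. Multiplying $h_{N,n}$ by $1_{|z|\le\log N}$ changes its expectation by $O(1/N)$. The truncated functions are bounded and Lipschitz with constant $B=(2\log N)^k$. For fixed $v$, Hoeffding's inequality bounds the probability of a deviation above $BN^{-1/2}\log N$ by $2\exp(-\frac12\log^2N)$. Take a union bound over a $1/N$-net of size $O(N^d)$ and apply Borel-Cantelli again. The resulting bound is $o(\delta)$ by (2.2). □

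For a given sequence of profiles, we apply Lemma 1 to countably many families only. The asymptotic estimates below thus hold on one event of probability one, simultaneously for all choices of fits and along all subsequences. On this event, we may also assume that the empirical distribution of $(x_n,w_n)$ converges weakly to the product of the uniform law on $\Omega$ and $\mathcal N(0,\sigma^2)$. The letters $c,C$ denote positive constants independent of $N$.

We next split the mismatch $m=\bar b\bar p-\bar G$ into a bounded part and a sparse part.

**Lemma 2** *Fix $\eta\in(0,1)$ and a sufficiently large constant $T\ge3$. For $\bar p\in\mathscr H_\delta$, set $S=\{n:m_n>T\}$. Then $|m|\le T$ on $S^c$, and*

$$\langle|m|,1\rangle\le\bar b\sqrt{2\delta},\qquad \|m\|_{S^c}^2+|S|/N\le C\delta,\qquad \langle m,\log m\rangle_S\le(1+\eta)\bar b\delta. \tag{4.1}$$

*Moreover, $\log(1+2m/\bar G)\le(1+\eta)\log m$ on $S$, and $\|w\|_S^2=O(\delta)$ almost surely.*

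*Proof* Take $T\ge\max_\Omega\bar G$ and recall that $m\ge-\bar G$. The first bound in (4.1) is Pinsker's inequality. The vector

$$d=(\bar G+m)\log(1+m/\bar G)-m$$

is nonnegative, and $\langle d,1\rangle\le\bar b\delta$ because $\langle m,1\rangle=0$. On $S^c$, Taylor's formula gives $d\ge m^2/(4T)$. As $m\to\infty$, both $d/(m\log m)$ and $\log(1+2m/\bar G)/\log m$ tend to one, uniformly on $\Omega$. This proves the deterministic claims. Lemma 1 gives $\|w\|_S^2=\sigma^2|S|/N+o(\delta)$. □

For an estimate $\hat y$ with reference $(a,G)$, we use the notation

$$\xi=\bar a+\bar G-a-G,\qquad e=y-a-G,\qquad s=\hat y-a-G,\qquad r=y-\hat y .$$

Thus

$$e=m+w+\xi=r+s,\qquad \hat y-\bar y=s-m-\xi=w-r. \tag{4.2}$$

Let $\tau$ be one of the centered vectors $w$, $\bar Gw$, or $w1_{|w|\le c_0}$ with $c_0$ fixed. By Lemma 1, uniformly for $G=\exp q$ with $(a,q)$ in a bounded set,

$$\langle\tau,m+\xi\rangle_{S^c}=o(\delta). \tag{4.3}$$

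Expanding $\|r\|^2$ gives $L=2\langle w,\hat y-\bar y\rangle+\|r\|^2-\|w\|^2$. We use (4.3) on $S^c$, the Cauchy-Schwarz inequality on $S$, and $\|w\|^2=\sigma^2+o(\delta)$. For bounded $(a,q)$, this yields

$$L=2\langle w,s\rangle_{S^c}+\|r\|^2-\sigma^2+O(\sqrt{\delta L})+o(\delta). \tag{4.4}$$

**Lemma 3** *(i) If $a+\exp q=\bar a+\bar G$ on $\Omega$, with $q\in\mathscr Q$, then $(a,q)=(\bar a,\bar q)$.*

*(ii) For every sequence of profiles, $|\tilde a-\bar a|+|\tilde q-\bar q|=O(\sqrt\delta)$ almost surely. In particular, the reference $(\tilde a,\tilde G)$ satisfies $\|\xi\|_\infty=O(\sqrt\delta)$.*

*Proof* (i) By analyticity, the identity holds on $\mathbb R^Q$, so $\exp q\to\bar a-a$ at infinity. If this limit were nonzero, $q$ would be bounded and hence constant, which is impossible. Thus $a=\bar a$ and $q=\bar q$.

(ii) Set $h=|a-\bar a|+|q-\bar q|$. We claim that $h\le C\|\xi\|$ on $\mathscr A\times K$ for large $N$. Otherwise $\|\xi\|/h\to0$ along a subsequence. Compactness, convergence of Riemann sums and (i) force $h\to0$. Along a further subsequence, $(a-\bar a,q-\bar q)/h\to(a',q')\ne0$, and $\xi/h\to-(a'+\bar Gq')$ uniformly on $\Omega$. Then $a'+\bar Gq'$ vanishes on $\Omega$, hence on $\mathbb R^Q$. Its limit at infinity gives $a'=0$, and so $q'=0$, a contradiction.

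It follows that $\|\xi\|_\infty\le C\|\xi\|$. At the least-squares minimizer, $\|m+w+\xi\|\le\|m+w\|$. By (4.1) and Lemma 1,

$$\|\xi\|^2\le2|\langle m+w,\xi\rangle|\le C\sqrt\delta\,\|\xi\|+o(\delta),$$

which proves (ii). □

Our worst-case bounds rely on the following examples.

**Lemma 4 (Profiles with bright spots)** *Fix $\pi_1,\dots,\pi_J>0$ with $\sum_j\pi_j<1$. Let $A_j\to\infty$ with $A_j=O(\delta^{-1/2}\log(1/\delta))$. Choose any disjoint sets $S_j$ of $\lfloor N\pi_j\bar b\delta/(A_j\log A_j)\rfloor$ voxels, and set*

$$m=\sum_jA_j1_{S_j}-\omega\bar G,$$

*where $\omega$ is such that $\langle m,1\rangle=0$. For large $N$, we have $(\bar G+m)/\bar b\in\mathscr H_\delta$, $0\le\omega\le\delta$ and $S=\bigcup_jS_j$. Moreover,*

$$A_j^2|S_j|/N\sim\pi_j\bar b\delta\,A_j/\log A_j. \tag{4.5}$$

*Proof* The cardinalities are $o(N)$, and they tend to infinity by (2.2). This gives (4.5). Also $\omega\bar b=\sum_jA_j|S_j|/N\le\bar b\delta$. The quantity $(\bar G+m)\log(1+m/\bar G)$ is nonpositive outside the sets $S_j$, and equals $(1+o(1))A_j\log A_j$ on $S_j$. The divergence is therefore at most $(\sum_j\pi_j+o(1))\delta$. The description of $S$ follows from $A_j\to\infty$. □

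### 4.2 Minimax Theorem

**Theorem 4.1** *Assume (2.2).*

*(i) For every $\eta>0$ and every sequence of estimators, even one that knows $\bar a$, $\bar q$ and $\delta$,*

$$\sup_{\bar p\in\mathscr H_\delta}\mathsf P\big(L\ge(1-\eta)R_*\big)\to1 .$$

*(ii) For every sequence of profiles, $\limsup L(\hat y^{\ell_1}_{\hat t})/R_*\le1$ almost surely.*

*Proof* Set $\ell=\log(1/\delta)$ and $t_0=\sigma\sqrt{2\ell}$, so that $R_*\sim\bar b\delta\,t_0/\log t_0$. Fix $\eta\in(0,1)$.

(i) Apply Lemma 4 with $J=1$, $\pi_1=1-\eta$ and height $A=(1-\eta)t_0$. Let $M$ be the prescribed cardinality of $S$. Form $M$ disjoint blocks of $n_0=\lfloor N/M\rfloor$ voxels, noting that $n_0\ge1/\delta$ eventually. Draw $S$ by choosing one voxel uniformly and independently in each block.

Consider one block, and let $v$ be the restriction of $\hat y-\bar a-(1-\omega)\bar G$ to it. Let $\Lambda$ be the set of positions $j$ in the block such that

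$$\sum_n(v_n-A1_{n=j})^2\le(1-\eta)A^2 .$$

The average of the left side over $k$ distinct positions is at least $A^2(1-1/k)$. Hence $|\Lambda|\le1/\eta$.

Condition on the positions in the other blocks. Let $\mathsf P_j$ be the law of $y$ when the spot of this block is at $j$, and $\mathsf P_0$ the law with this spot deleted. Under $\mathsf P_j$, the variable $\log(d\mathsf P_j/d\mathsf P_0)$ is normal with mean $(1-\eta)^2\ell$ and variance $2(1-\eta)^2\ell$. It exceeds $(1-\eta)\ell$ with probability $o(1)$. Therefore

$$\frac1{n_0}\sum_j\mathsf P_j(j\in\Lambda)\le o(1)+\frac{\delta^{\eta-1}}{n_0}\,\mathsf E_0|\Lambda|\le o(1)+\frac{\delta^\eta}{\eta}.$$

By Markov's inequality, with probability tending to one, the true position lies outside $\Lambda$ in at least $(1-\eta)M$ blocks. On this event,

$$L\ge(1-\eta)^2A^2M/N\sim(1-\eta)^4R_* .$$

Since $\eta$ is arbitrary, (i) follows.

(ii) We use the reference $(\tilde a,\tilde G)$. As $z/\log z$ increases on $[3,\infty)$, (4.1) implies

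$$\|\min(m,t)\|_S^2\le(1+\eta)\bar b\delta\,t/\log t\qquad(t\ge3). \tag{4.6}$$

*Step 1: the threshold is large.* Define $t_1\sim t_0$ by $\exp(-t_1^2/(2\sigma^2))=\delta\ell$. Gaussian tail estimates give

$$\mathsf E(w_1^2-t_1^2)_+\asymp\delta\sqrt\ell,\qquad \mathsf E(|w_1|-t_1)_+^2\asymp\delta/\sqrt\ell. \tag{4.7}$$

The function $u\mapsto\mathsf E\min((u+w_1)^2,t^2)-u^2$ is even and concave, so it is maximal at zero. Together with the trivial bound $t^2$, this shows that

$$\mathsf E\min((u+w_1)^2,t^2)\le\mathsf E\min(w_1^2,t^2)+\min(u^2,t^2).$$

Lemma 1, applied uniformly over $\mathscr A\times K$, now gives

$$\|y-\hat y^{\ell_1}_{t_1}\|^2\le\sigma^2-c\delta\sqrt\ell+\|\min(|m+\xi|,t_1)\|^2+o(\delta).$$

By (4.1), (4.6) and Lemma 3, the squared norm on the right is $O(\delta\sqrt\ell/\log\ell)$. Thus $\hat t\ge t_1$ eventually. By continuity, the residual at $\hat t$ satisfies $\|r\|\le\sigma$.

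*Step 2: the voxels in $S^c$.* There, $|m+\xi|\le T+1$ eventually, so

$$|s|\le(|w|-t_1)_++|m+\xi|\,1_{|w|>t_1-T-1}.$$

We have $\|m\|_{S^c}^2=O(\delta)$, $\|\xi\|_\infty^2=O(\delta)$ and $\mathsf P(|w_1|>t_1-T-1)\to0$. Hence (4.7) and Lemma 1 yield

$$\|s\|_{S^c}^2=o(\delta). \tag{4.8}$$

In particular, $\|\hat y-\bar y\|_{S^c}^2=O(\delta)$.

*Step 3: conclusion.* Set $t_2=(1+\eta)t_0$. If $\hat t\le t_2$, then $|r|\le\min(m,t_2)+|w|+|\xi|$ on $S$. By (4.2),

$$\sqrt L\le\|\min(m,t_2)\|_S+O(\sqrt\delta),$$

and (4.6) gives $L\le((1+\eta)^2+o(1))R_*$. If $\hat t>t_2$, Lemma 1 and a Gaussian tail bound give

$$\langle w,s\rangle_{S^c}\le\langle|w|,(|w|+T+1-t_2)_+\rangle=o(\delta).$$

Then (4.4) reads $L\le O(\sqrt{\delta L})+o(\delta)$, so $L=O(\delta)=o(R_*)$. Letting $\eta\to0$ completes the proof. □

## 5 Application to FIGARO

### 5.1 Expansion of the Error

The parameters of an entropic fit range over a noncompact set and may depend arbitrarily on the data. We first show that an accurate fit must nevertheless use the correct reference. Both lemmas in this subsection hold almost surely, for any sequence of profiles.

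**Lemma 5** *Consider estimates with $L\to0$ and references $(a,G)$, where $a\in\mathscr A$ and either $G=0$ or $G=\exp q$ with $q\in\mathscr Q$. Suppose that $\hat y\ge a$ and $rs\ge0$ entrywise. Then $G\neq0$ eventually, and $(a,q)\to(\bar a,\bar q)$.*

*Proof* It suffices to consider subsequences along which $a\to a_\infty$. Put $f=\hat y-a$ and $F=\bar G+\bar a-a_\infty$. By (4.1) and (4.2), $f-F$ and $r-w$ tend to zero in mean absolute value. Since $f\ge0$, we have $F\ge0$ on $\Omega$. Being nonconstant, $F$ is positive on a nonempty open set $O\subset\Omega$.

Fix a ball in $\Omega$ and $\epsilon>0$. The voxels in this ball with $w_n>1$ have a positive limiting proportion. For large $N$, one of them therefore satisfies $r_n>0$ and $|f_n-F(x_n)|<\epsilon$. At this voxel $s_n\ge0$, so $G<F+\epsilon$. Using $w_n<-1$, we similarly find a voxel where $G>F-\epsilon$. By continuity, $|G-F|<\epsilon$ somewhere in the ball.

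Consequently, each $u\in\Omega$ is the limit of points $u_N$ such that $G(u_N)\to F(u)$. Apply this to a finite subset of $O$ that is unisolvent for interpolation in $\mathscr Q$. It follows that $G\ne0$ eventually and that $q$ converges to some $q_\infty\in\mathscr Q$. Applying it to an arbitrary $u$ gives $\exp q_\infty=F$ on $\Omega$. Lemma 3(i) concludes the proof. □

For an entropic fit, (3.2) reads $r=\kappa\log(1+s/G)$. Thus $r$ and $s$ have the same sign, and both are nondecreasing functions of $e=r+s$. We write $r=\rho(e)$. This map acts voxelwise, is 1-Lipschitz, and is the identity if $\kappa=+\infty$.

**Lemma 6** *Every sequence of entropic fits with $L\to0$ satisfies*

$$(a,q)\to(\bar a,\bar q),\qquad\kappa\to+\infty. \tag{5.1}$$

*Every sequence of entropic fits satisfying (5.1) obeys*

$$\|\hat y-\bar y\|_{S^c}^2=(1+o(1))\Big(\frac V{\kappa^2}+\|m+\xi\|_{S^c}^2\Big)+o(\delta), \tag{5.2}$$

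$$\|\hat y-\bar y\|_S=\|\rho(m)\|_S+O(\sqrt\delta), \tag{5.3}$$

$$L=\frac{2\sigma^2\bar b+o(1)}{\kappa}+\|r\|^2-\sigma^2+O(\sqrt{\delta L})+o(\delta). \tag{5.4}$$

*Proof* Suppose that $L\to0$. Lemma 5 gives the convergence of $(a,q)$, and then $s\to0$ in mean absolute value. If $\kappa$ were bounded along a subsequence, $r=\kappa\log(1+s/G)$ would tend to zero outside a vanishing proportion of voxels. This contradicts $\|r-w\|\to0$.

Now assume (5.1). For finite $\kappa$, the mean value theorem gives $\kappa s=\zeta r$, with $\zeta$ between $G$ and $G+s$. Since $|r|,|s|\le|e|$, we get $|s|\le|e|(G+|e|)/\kappa$. The identity $\kappa s-Ge=(\zeta-G)r-Gs$ then yields

$$|s-Ge/\kappa|\le|e|(G+|e|)^2/\kappa^2 .$$

On $S^c$ we have $|e|\le C+|w|$. The empirical moments of $w$ are bounded, and $\|Ge-\bar Gw\|_{S^c}\to0$. Hence

$$\|s-\bar Gw/\kappa\|_{S^c}=o(1)/\kappa,$$

which also holds when $\kappa=+\infty$. Moreover,

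$$\|\bar Gw\|_{S^c}^2=V+o(1),\qquad\langle w,\bar Gw\rangle_{S^c}=\sigma^2\bar b+o(1).$$

Thus (5.2) follows from (4.2) and (4.3), and (5.4) follows from (4.4). Finally, $|\hat y-\bar y+\rho(m)|\le2|w|+|\xi|$, so Lemma 2 gives (5.3). □

### 5.2 Exact Worst-Case Errors

In the next theorem, the profile is chosen before the fit. The bounds therefore apply even when all parameters are selected with knowledge of both $y$ and $\bar y$.

**Theorem 5.1** *Assume (2.2) and let $\eta>0$.*

*(i) There is a sequence of profiles such that, almost surely for large $N$, every entropic fit satisfies $L\ge(1-\eta)R_{\rm or}$.*

*(ii) There is a sequence of profiles such that, almost surely for large $N$, every entropic fit with $\|y-\hat y\|\ge\sigma$ satisfies $L\ge(1-\eta)R_\chi$.*

*Proof* We may assume $\eta<1$. Use Lemma 4 with heights $A_j=k_j\log k_j$, where $k_j\to\infty$ is chosen below. Then $A_j/\log A_j\sim k_j$. A subsequence of fits violating either claim has $L\to0$, so Lemma 6 applies to it.

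On $S_j$, we have $m=A_j-o(1)$. If $m-\rho(m)\le k_j$, then $\rho(m)\ge(1-o(1))A_j$. Otherwise, $\rho(m)\ge\kappa\log(k_j/G)$. In both cases,

$$\rho(m)\ge(1-o(1))A_j\min(1,\kappa/k_j).$$

Together with (4.5), (5.2) and (5.3), this gives

$$\sqrt L\ge(1-o(1))\Big(\frac V{\kappa^2}+\bar b\delta\sum_j\pi_j\min\Big(k_j,\frac{\kappa^2}{k_j}\Big)\Big)^{1/2}-O(\sqrt\delta). \tag{5.5}$$

(i) We spread the heights so that no value of $\kappa$ is favorable. Set $k_*=(4V/(3\bar b\delta))^{1/3}$, so that

$$V/k_*^2=\tfrac12R_{\rm or},\qquad\bar b\delta k_*=\tfrac23R_{\rm or}. \tag{5.6}$$

Consider the probability measure $\pi(du)=3u^{-4}du$ on $[1,\infty)$. Direct integration gives

$$\frac1{2x^2}+\frac23\int\min\Big(u,\frac{x^2}u\Big)\pi(du)=
\begin{cases}\frac12(x^{-2}+x^2),&0<x\le1,\\ 1,&1\le x\le+\infty.\end{cases} \tag{5.7}$$

This expression is always at least one. For every $x$, the integrand is 1-Lipschitz in $u$ and at most $u$, and $\pi$ has a finite first moment. We can therefore replace $\pi$ by finitely many atoms $u_j$ with masses $\pi_j$, where $\sum_j\pi_j<1$, while changing (5.7) by at most $\eta/2$ uniformly in $x$. Take $k_j=u_jk_*$ and $x=\kappa/k_*$. Then (5.5) gives $L\ge(1-\eta/2-o(1))R_{\rm or}$, which rules out a violating subsequence.

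(ii) Take $J=1$, $\pi_1=1-\eta/2$ and $k_1=k_\chi:=\sigma\sqrt{2/\delta}$. Note that

$$\bar b\delta k_\chi=2\sigma^2\bar b/k_\chi=R_\chi. \tag{5.8}$$

Along a violating subsequence, $L\le R_\chi$, so $\sqrt{\delta L}=o(R_\chi)$. If $\kappa\ge k_\chi$, (5.5) gives $L\ge(1-\eta/2-o(1))R_\chi$. If $\kappa<k_\chi$, (5.4) and $\|r\|\ge\sigma$ give $L\ge(1-o(1))R_\chi$. Both are contradictions. □

Neither constant can be increased.

**Theorem 5.2** *Assume (2.2). For every sequence of profiles, almost surely,*

$$\limsup\frac{\inf_\kappa L(\hat y^{\rm KL}_\kappa)}{R_{\rm or}}\le1,\qquad\limsup\frac{L(\hat y^{\rm KL}_{\hat\kappa})}{R_\chi}\le1 .$$

*Proof* Fix $\eta\in(0,1)$ and a corresponding $T$ in Lemma 2. By Lemma 3, $\tilde G\ge\bar G/2$ eventually. Hence, on $S$,

$$0\le\rho(m)\le\min\big(m,\kappa\log(1+m/\tilde G)\big)\le(1+\eta)\min(m,\kappa\log m).$$

For any sequence $\kappa\to\infty$, Lemmas 3 and 6 thus give

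$$\sqrt L\le(1+\eta+o(1))\sqrt{U(\kappa)}+O(\sqrt\delta),\qquad U(\kappa)=\frac V{\kappa^2}+\|\min(m,\kappa\log m)\|_S^2. \tag{5.9}$$

For the first claim, let $X\ge1$ be an auxiliary random variable with $\mathsf P(X>x)=1/(2x)$ for $x\ge1$. Then $\mathsf EX^{-2}=2/3$, and $\mathsf E\min(u^2,X^2)=\min(u^2,u)\le u$ for $u\ge0$. Take $u=m_n/(k_*\log m_n)$ for $n\in S$. By (4.1) and (5.6),

$$\mathsf E\,U(k_*X)\le\frac{2V}{3k_*^2}+k_*\langle m,\log m\rangle_S\le(1+\eta)R_{\rm or}.$$

Some $\kappa\ge k_*$ therefore has $U(\kappa)\le(1+\eta)R_{\rm or}$, and (5.9) applies to it.

For the second claim, (4.1) gives

$$U(\kappa)\le V/\kappa^2+(1+\eta)\bar b\delta\kappa. \tag{5.10}$$

At $\kappa=\delta^{-1/3}$, the error is thus $O(\delta^{2/3})$, and (5.4) forces $\|r\|<\sigma$ for large $N$. Hence $\hat\kappa\ge\delta^{-1/3}$, and the residual at $\hat\kappa$ has norm at most $\sigma$.

If $\hat\kappa\le k_\chi$, then (5.8)–(5.10) give $L\le((1+\eta)^3+o(1))R_\chi$. If $\hat\kappa>k_\chi$, then (5.4) gives $L\le(1+o(1))R_\chi+O(\sqrt{\delta L})$, so $L\le(1+o(1))R_\chi$. Let $\eta\to0$ in both claims. □

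*Remark 1* Theorem 5.2 concerns the two-step estimator of Section 3.2. We do not claim that joint minimization of (3.1) attains these constants. Theorem 5.1 shows that it cannot improve on them.

### 5.3 Other Divergences

Let $\varphi$ be convex and lower semicontinuous, finite on $(0,\infty)$, and equal to $+\infty$ on $(-\infty,0)$. Assume that $\varphi$ is $C^2$ near 1, with $\varphi''(1)>0$. This includes the reverse KL, squared Hellinger, Jensen-Shannon and Pearson divergences.

**Definition 2 ($\varphi$-fit)** Let $a\in\mathscr A$ and $b,\lambda>0$, and let $g\in\mathscr P$ be the exponential of an element of $\mathscr Q$. The associated *$\varphi$-fit* is $a+b\hat p$, where $\hat p$ minimizes

$$\tfrac12\|y-a-bp\|^2+\lambda\langle g,\varphi(p/g)\rangle\quad\text{over }\mathscr P.$$

**Theorem 5.3** *Assume (2.2). There are $c>0$ and a sequence of profiles such that, almost surely for large $N$, every $\varphi$-fit satisfies*

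$$L\ge c\,\big(\delta/\log(1/\delta)\big)^{2/3}.$$

*Proof* Use Lemma 4 with $J=1$, $\pi_1=1/2$ and $A=(\log(1/\delta)/\delta)^{1/3}$. Both $A^{-2}$ and $\delta A/\log A$ have the claimed order. It suffices to treat sequences of fits with $L\to0$, with constants independent of the sequence.

Set $\kappa=\lambda/b$. The feasible point $p=g$ is interior to the domain of the penalty, so there is a multiplier $\nu$ such that

$$r_n/\kappa+\nu\in\partial\varphi(\hat p_n/g_n)\quad\text{for all }n.$$

Since $\|r-w\|\to0$, the vector $r$ eventually takes both signs. The range of $\partial\varphi$ is an interval, so $\nu\in\partial\varphi(\gamma)$ for some $\gamma\ge0$. Take $G=\gamma bg$ as the reference. Monotonicity of $\partial\varphi$ gives $rs\ge0$, and Lemma 5 shows that $a\to\bar a$ and $G\to\bar G$ uniformly. Both $\gamma b=\langle G,1\rangle$ and $b=\langle\hat y-a,1\rangle$ equal $\bar b+o(1)$. Therefore $\gamma\to1$, and eventually $\nu=\varphi'(\gamma)$. Note that $\hat p/g=\gamma(1+s/G)$.

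Choose a small fixed $c_0>0$. If $|e_n|\le2c_0$, then $|s_n|\le2c_0$, and the mean value theorem for $\varphi'$ near 1 gives

$$s_n=\theta_ne_n/(1+\kappa),\qquad c\le\theta_n\le C .$$

On $S^c$, $m+\xi\to0$ uniformly. With $\tau=w1_{|w|\le c_0}$, (4.3) therefore yields

$$c_0\sqrt L\ge\langle\tau,\hat y-\bar y\rangle_{S^c}\ge\frac c{1+\kappa}-o(\delta).$$

If $\kappa\le A$, this proves $L\ge cA^{-2}$.

Suppose that $\kappa>A$, and let $n\in S$. If $s_n\le G_n$, then $r_n\ge A-|w_n|-C$. Otherwise $\hat p_n/g_n>3/2$, and

$$r_n\ge\kappa\big(\varphi'_+(3/2)-\varphi'(\gamma)\big)\ge cA,$$

where $\varphi'_+$ is the right derivative. Thus $\sqrt L\ge cA\sqrt{|S|/N}-O(\sqrt\delta)$, and (4.5) gives $L\ge c\delta A/\log A$. □

### 5.4 Comparison with Least Squares on Bounded Profiles

The heights in Lemma 4 tend to infinity. One may hope that the KL penalty is useful when such spots are excluded, for example for generalized Gaussian profiles whose shape parameter tends to one. The next result shows that it then brings no gain at order $\delta$, on any sequence of profiles.

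**Theorem 5.4** *Assume (2.2), and consider a sequence of profiles with $\sup_N\|\bar p\|_\infty<\infty$. Almost surely, $L(\hat y^{\rm LS})=O(\delta)$ and*

$$\inf_{\hat y\text{ entropic}}L(\hat y)=L(\hat y^{\rm LS})+o(\delta),\qquad L(\hat y^{\ell_1}_{\hat t})=L(\hat y^{\rm LS})+o(\delta).$$

*Proof* Take $T$ so large that $S$ is empty, and set

$$D=\min_{\mathscr A\times K}\|m+\xi\|^2\le\|m\|^2=O(\delta).$$

By (4.3), $\|m+w+\xi\|^2=\|m+\xi\|^2+\|w\|^2+o(\delta)$ uniformly on $\mathscr A\times K$. Hence $L(\hat y^{\rm LS})=D+o(\delta)$.

The least-squares fit is entropic, with $\kappa=+\infty$. Any sequence of entropic fits that does at least as well has $L\to0$. By Lemma 6, its parameter $q$ eventually belongs to $K$, and (5.2) gives $L\ge D-o(\delta)$. This proves the first identity. The second follows from (4.8), which now reads $\|\hat y^{\ell_1}_{\hat t}-\hat y^{\rm LS}\|^2=o(\delta)$. □

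*Remark 2* These results concern a mismatch that is small relative to the noise in one voxel. They do not conflict with the gains reported in [5] for fixed non-Gaussian profiles on a fixed grid. They apply to fits that are optimal in $p$, such as limits of FIGARO, and do not cover iterates stopped early.

## 6 Conclusion

We have determined the minimax error for estimating a profile in a small KL neighborhood of a Gaussian, in the fine-sampling regime (2.2). Using the same divergence as a penalty loses a power of $\delta$. The worst-case exponent is at best $2/3$ with oracle tuning and $1/2$ with the $\chi^2$ rule, while the optimal exponent is one, up to logarithms. A better initialization, a better solver or another smooth divergence cannot remove this loss. Soft thresholding of the least-squares residuals removes it, and matches least squares up to $o(\delta)$ on bounded profiles. Exact constants for a fixed mismatch and for signal-dependent noise remain to be determined.
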